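# Stable Underestimate Inference Cannot Beat Random Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. [2017] bound the estimation error of an approximate inference algorithm using its approximation rate $\rho$ and its stability $\tau$, a Lipschitz constant of the score it attains. We ask which pairs $(\rho,\tau)$ are available in polynomial time. For underestimate inference in general factor graphs, we show that no finite $\tau$ is compatible with a constant rate above that of a random labelling, unless NP = RP. This threshold is tight. For Max-2Lin, it lowers the achievable rate from $0.878$ to $1/2$. Allowing the score to make jumps of relative size $1/\log n$ restores every achievable rate, while jumps of size $1/(\log n)^C$ do not help under the randomized exponential time hypothesis. The same analysis shows that efficiently computable convex lower bounds on the log-partition function cannot improve on Jensen's bound by a linear term, even on product distributions.

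## 1 Introduction

A linear structured predictor gives each output $y\in\mathcal Y$ a score $s_w(y)=w^{\mathsf T}\Phi(x,y)$ and searches for an output with a high score. Exact search is often intractable. *Overestimate* algorithms, such as linear programming relaxations, search a larger space. *Underestimate* algorithms, such as greedy search and rounding, return a member $h(w)$ of $\mathcal Y$ that may be suboptimal. For a fixed input $x$, the score attained is

$$v(w)=s_w(h(w)).$$

Wu et al. [2017] call an algorithm $\tau$-stable at $w$ if, for every $w'$,

$$\frac{|v(w)-v(w')|}{|v(w)|}\le\tau\,\frac{\|w-w'\|}{\|w\|}.\tag{1}$$

They prove a PAC-Bayes bound whose complexity term grows with $1+2\rho+\tau$, and they bound $\tau$ for linear programming relaxations. Their experiments use underestimate algorithms, for which no bound on $\tau$ is given. Their theorem needs (1) only at the learned parameter, but a guarantee given before training needs it at every parameter the learner might choose.

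So we ask whether an efficient underestimate algorithm can be both accurate and stable. The requirement looks mild. Exact inference has a Lipschitz score, the output $h(w)$ may change abruptly, and we place no limit on the size of $\tau$. Our results, for outputs with $n$ positions, are:

- **Stability removes all advantage over random guessing.** With $q$ labels and nonnegative factors of order $k\ge2$, the best constant rate of a stable polynomial-time algorithm is exactly $q^{-k}$, unless NP = RP. The corresponding thresholds are $1/2$ for Max-2Lin and $3/4$ for Max-E2SAT (Theorem 5).
- **The necessary jumps are inverse polylogarithmic.** Every deterministic algorithm can be made stable up to jumps of relative size $1/\log n$, with polynomial overhead and a vanishing loss in rate (Theorem 10). Jumps of size $1/(\log n)^C$ do not suffice under the randomized exponential time hypothesis (Theorem 5).
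- **Convex inner approximations meet the same barrier.** This covers tractable subsets of the marginal polytope and convex lower bounds on the log-partition function (Theorem 9).

## 2 Related Work

Kulesza and Pereira [2007] and Finley and Joachims [2008] compared underestimate and overestimate inference in learning. Wainwright [2006] showed that strongly convex variational relaxations have Lipschitz pseudo-marginals, and that this helps prediction. The perturbation stability of Lang et al. [2018] is a property of instances, whereas (1) is a property of algorithms.

Another line of work measures changes in the *output* [Kumabe and Yoshida, 2023]. Fleming and Yoshida [2024] proved polynomial lower bounds on output sensitivity, for example for Max-Cut at rates close to one. Those bounds also apply to exact algorithms. Exact algorithms have Lipschitz scores, so the obstruction in our setting has to be computational.

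The closest results come from mechanism design. They concern algorithms that optimize exactly over a fixed set of outputs [Papadimitriou et al., 2008] or of distributions [Dughmi and Vondrák, 2011, Dobzinski and Vondrák, 2012], for submodular and coverage objectives. Such algorithms have convex value functions. A stable algorithm need not: the second-best decoder of Wu et al. [2017] has a Lipschitz, nonconvex score. To our knowledge, no earlier result limits the approximation rate using continuity of the score alone. We also know of no random-guessing threshold for pairwise models under optimization over a fixed set of distributions.

Our proofs use three earlier ideas. Without its error term, Lemma 4 follows from the max-min representation of piecewise linear functions [Ovchinnikov, 2002]. Lemma 8 adapts the encoding of Label Cover by a linear subspace due to Guruswami et al. [2012] and Briët et al. [2015]. The gap of such an encoding is limited, since positive semidefinite forms on the cube can be maximized within a factor $2/\pi$ [Nesterov, 1998]. We therefore accumulate a small gap over many scales, in the spirit of the density boosting of Dughmi and Vondrák [2011].

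## 3 Stability Analyses

We take $\mathcal Y=\mathbb Z_q^n$ and omit $x$ from the notation. The integers $q,k\ge2$ are constants, and $\mathrm I(\cdot)$ is the indicator function.

**Definition 1.** Let $\psi:\mathbb Z_q^k\to\{0,1\}$ satisfy $\psi(0)=1$, and let $\mu$ be its mean. The *model of* $\psi$ has a feature $\psi(y_I-a)$ for each ordered $k$-tuple $I$ of distinct positions and each $a\in\mathbb Z_q^k$. It is *admissible* if either

1. $\psi(t)=\mathrm I(t=0)$, which we call the *full model*; or
2. $q=2$ and $\psi$ has a nonzero Fourier coefficient of degree two.

The full model contains all factor graphs of order $k$, and has $\mu=q^{-k}$. The second case includes Max-2Lin, Max-E2SAT and Max-NAE-3SAT. We write $d=O(n^k)$ for the number of features.

An inference algorithm $h$ deterministically maps a rational vector $w\ge0$ to a labelling. It is a *$\rho$-approximation* if $v(w)\ge\rho\max_y s_w(y)$ for all such $w$. Note that $\mu\|w\|_1\le\max_y s_w(y)\le\|w\|_1$.

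**Definition 2.** The algorithm $h$ is *$(\tau,\kappa)$-stable* if, for all rational $w,w'\ge0$,

$$|v(w)-v(w')|\le\tau\|w-w'\|_1+\kappa\|w\|_1 .$$

It is *stable* if this holds with $\kappa=0$ and some finite $\tau$, which may depend arbitrarily on $n$.

A $\rho$-approximation has $\rho\mu\|w\|_1\le v(w)\le\|w\|_1$. It is therefore stable exactly when (1) holds for all nonnegative $w\ne0$ and $w'$ with a common finite $\tau$. The parameter $\kappa$ allows the score to jump.

### 3.1 Consequences of Stability

The first observation needs no complexity assumption. It holds for any finite output space and any features.

**Proposition 3.** *Let $h$ be stable. Suppose that for every $y$ there is a parameter $w_y$ at which $y$ is the unique maximizer and $h(w_y)=y$. Then $h$ is exact at every $w$.*

*Proof.* Let $y$ be optimal at $w$, and let $g>0$ be its lead over the other outputs at $w_y$. At $w_t=(1-t)w_y+tw$ its lead is at least $(1-t)g$. Fix $t_0<1$. On the rationals in $[0,t_0]$, the function $s_{w_t}(y)-v(w_t)$ is Lipschitz and nonnegative. It vanishes at $0$ and takes no value in $(0,(1-t_0)g)$, so it vanishes throughout. Now let $t_0\to1$. ∎

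Greedy search, beam search and the greedy iterative decoder of Wu et al. [2017] all solve models in which positions do not interact. When the features can reward each position separately, these algorithms are therefore either exact or unstable.

An algorithm could escape Proposition 3 by giving up some score on easy instances. The next lemma constrains these algorithms too.

**Lemma 4.** *Let $h$ be $(\tau,\kappa)$-stable with $\tau$ finite. Let $D$ be the number of distinct pairs $(s_w(y),s_{w'}(y))$ over $y\in\mathcal Y$. Then*

$$v(w)-v(w')\le\max_y\big(s_w(y)-s_{w'}(y)\big)+D\kappa\max(\|w\|_1,\|w'\|_1).\tag{2}$$

The bound does not involve $\tau$. For $\kappa=0$ it says that $v$ is *monotone*: raising the score of every labelling cannot lower the attained score. This holds even when it is computationally hard to verify that every score has risen. The proof of this lemma and all remaining proofs are in the supplementary material.

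### 3.2 The Approximation Rate of Stable Inference

**Theorem 5.** *Fix an admissible model and $\varepsilon>0$. There is a constant $C$ with the following property. Suppose that $h$ runs in polynomial time and that, for all large $n$, it is a $(\mu+\varepsilon)$-approximation and is $(\tau(n),\kappa(n))$-stable with $\tau(n)$ finite.*

*(a) If $\kappa(n)\le n^{-C}$, and in particular if $h$ is stable, then NP = RP.*

*(b) If $\kappa(n)\le(\log_2 n)^{-C}$, then 3-SAT on $\ell$ variables can be solved in randomized time $2^{O(\sqrt\ell)}$, so the randomized exponential time hypothesis fails.*

The threshold $\mu$ is attained. Fix a $k$-wise independent uniform sample space in $\mathbb Z_q^n$ of polynomial size [Alon et al., 1986], and return its best member. The attained score is a maximum of linear functions, so it is Lipschitz. It is at least the average score $\mu\|w\|_1$.

Without stability, Max-2Lin has a deterministic $0.878$-approximation [Goemans and Williamson, 1995, Mahajan and Ramesh, 1999], compared with $\mu=1/2$. The full binary pairwise model has a randomized $0.874$-approximation [Lewin et al., 2002, Brakensiek et al., 2023], compared with $\mu=1/4$.

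We derive Theorem 5 from a statement about arbitrary monotone functions. Let $W$ be the space of vectors in $\mathbb R^{\mathbb Z_q}$ whose coordinates sum to zero, with Euclidean norm $|\cdot|$. Encode a label $t$ by $\xi(t)=e_t-\frac1q\mathbf 1\in W$, so that $|\xi(t)|\le1$. The cyclic shift $Se_t=e_{t+1}$ is orthogonal. It satisfies $S\xi(t)=\xi(t+1)$, and $\sum_{r\in\mathbb Z_q}S^r=0$ on $W$. For vector-valued functions on a finite set we use the averaged inner product, so $\|f\|^2=\mathbf E_i|f(i)|^2$.

**Definition 6.** Write $f_y(i)=\xi(y_i)$. A *form* is a function $F(y)=\langle f_y,Jf_y\rangle$, presented by a rational symmetric matrix $J$ of operator norm at most one. For $z\in\mathbb Z_q^n$, the *planted form* is

$$B_z(y)=\big|\mathbf E_i\,\xi(y_i-z_i)\big|^2 .$$

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there are $\delta\in(0,\varepsilon)$ and a randomized polynomial-time oracle algorithm with the following property. Suppose that, for all large $n$, a real function $u$ on forms satisfies*

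$$u(F)-u(F')\le\max_y\big(F(y)-F'(y)\big)+\delta\quad\text{for all }F,F',\tag{3}$$

$$\Pr_z\big[u(B_z)\ge u(0)+\varepsilon\big]\ge1/n\quad\text{for uniform }z.\tag{4}$$

*Given an oracle that evaluates $u$ within $\pm\delta$, the algorithm decides 3-SAT with bounded error.*

Condition (4) concerns only forms that are easy to maximize. The hard instances come from the next lemma.

**Lemma 8.** *For every $\varepsilon\in(0,1)$ there are a rational $\eta\in(0,1)$ and a polynomial-time map from 3-CNF formulas to a finite set $\Omega$ and a rational orthogonal projection $P$ onto a subspace of $W^\Omega$, such that:*

- *If the formula is satisfiable, there is $\zeta\in\mathbb Z_q^\Omega$ with $\|Pf\|^2\ge\big|\mathbf E_\omega S^{-\zeta(\omega)}f(\omega)\big|^2$ for all $f\in W^\Omega$.*
- *Otherwise, $\|Pf\|^2\le(1-\eta)\|f\|^2+\eta\varepsilon$ for all $f\in W^\Omega$ with $\max_\omega|f(\omega)|\le1$.*

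To prove Theorem 7, we arrange the positions as the leaves of a tree and apply $P$ to the block averages at one level. For a satisfiable formula, the resulting form dominates an average of planted forms on the blocks above it. For an unsatisfiable formula, it is dominated, up to a small constant, by $1-\eta$ times such an average on the blocks below it. A monotone function that cannot tell the two cases apart must respect both inequalities. It loses a factor $1-\eta$ at every level, which contradicts (4).

### 3.3 Convex Lower Bounds

Consider the full pairwise model with arbitrary real weights, and let $A(w)=\log\sum_y e^{s_w(y)}$. Let $\hat w_z$ be a parameter whose score is $\#\{i:y_i=z_i\}$. It defines a product distribution.

**Theorem 9.** *For each $n$, let $G:\mathbb R^d\to\mathbb R$ be convex with $G\le A$. Suppose that $G$ can be evaluated within $\pm1$ in randomized polynomial time. Fix rationals $\beta>0$ and $\varepsilon\in(0,1)$. If, for all large $n$,*

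$$G(\beta\hat w_z)\ge G(0)+\beta n\,(1/q+\varepsilon)$$

*holds for at least a $1/n$ fraction of all $z$, then NP = RP.*

Jensen's inequality gives the linear lower bound $n\log q+\beta n/q$ at $\beta\hat w_z$, while the true value is $n\log(e^\beta+q-1)$. Since $G(0)\le n\log q$, no tractable convex lower bound recovers a constant fraction of the difference.

We may also take $G(w)=\sup_{m\in\mathcal K}w^{\mathsf T}m$ for any nonempty subset $\mathcal K$ of the marginal polytope. If linear optimization over $\mathcal K$ is tractable, its members cannot agree with a typical $z$ on a $1/q+\varepsilon$ fraction of positions for all large $n$. The familiar obstruction for mean field methods is that a convex inner approximation containing every vertex is the whole polytope [Wainwright and Jordan, 2008]. Theorem 9 applies even when $\mathcal K$ contains no vertex.

## 4 Inference with Small Jumps

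Theorem 5 shows that a useful algorithm must let its score jump. Small jumps are enough.

**Theorem 10.** *Let $h$ be a polynomial-time $\rho$-approximation for the model of any $\psi$, and let $\kappa\in(0,1]$ be rational. There is a $(\rho-1/n)$-approximation that is $(n^{O(1)}/\kappa,\ \kappa)$-stable and runs in time $q^{2k/\kappa}$ times a polynomial in the input length.*

The algorithm has three steps.

1. Compute a Lipschitz target $t(w)$. It is the larger of two averages: one over runs of $h$ on rounded copies of $w$, and one over exhaustive searches on the positions of large weight.
2. Find labellings $y^+$ and $y^-$ with scores on opposite sides of the target that differ only at positions of small weight.
3. Walk from $y^+$ to $y^-$ one position at a time, and return the last labelling whose score is at least the target.

The running time is polynomial for $\kappa=\Theta(1/\log n)$. For Max-2Lin at any fixed rate in $(1/2,0.878]$, the smallest achievable jump is therefore $(\log n)^{-\Theta(1)}$, under the randomized exponential time hypothesis.

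## 5 Conclusion

We determined the best approximation rate of stable underestimate inference in general factor graphs: it is the rate of a random labelling. Relaxations have Lipschitz scores automatically, so stability separates the two kinds of approximate inference.

Our lower bounds allow interactions between all pairs of positions and use both signs of interaction. They do not cover a fixed sparse graph, or Max-Cut when stability is required only for nonnegative edge weights. The exact exponent of $\log n$ in the jump size also remains open.

---

# Supplementary Material

## 1 Proofs

By decreasing $\varepsilon$ if necessary, we assume throughout that it is rational and less than one. We use the fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies NP = RP [Ko, 1982].

### 1.1 Proof of Lemma 4

Put $c=\max_y(s_w(y)-s_{w'}(y))$ and $M=\max(\|w\|_1,\|w'\|_1)$. For rational $t\in[0,1]$, let

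$$g(t)=v\big((1-t)w+tw'\big)+ct .$$

If $h$ returns $y$ at parameter $t$, then $g(t)$ lies on the line

$$t\mapsto s_w(y)+t\big(s_{w'}(y)-s_w(y)+c\big).$$

Call this line *active* at $t$. There are $D$ such lines, and all have nonnegative slope.

Consider the grid $\{0,1/T,\dots,1\}$, starting at $0$. From the current point, move to the last grid point at which the same line is active. This does not decrease $g$. If that point is not $1$, advance one grid step and repeat. By stability, such a step decreases $g$ by at most $\kappa M+(\tau\|w-w'\|_1+|c|)/T$.

A line that has been left is never active at a later grid point, so there are at most $D$ such steps. Letting $T\to\infty$ gives $g(1)\ge g(0)-D\kappa M$, which is (2). ∎

### 1.2 Proof of Lemma 8

A Label Cover instance is a bipartite multigraph with edge set $E$, together with a map $\pi_e:[R]\to[R]$ for each edge $e=(p,p')$. An assignment $\sigma$ of elements of $[R]$ to the vertices satisfies $e$ if $\pi_e(\sigma(p))=\sigma(p')$.

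**Theorem 11** ([Arora et al., 1998, Raz, 1998])**.** *For every $\gamma>0$ there are a constant $R$ and a polynomial-time reduction from 3-SAT to Label Cover with alphabet $[R]$, such that the following holds. If the formula is satisfiable, some assignment satisfies every edge. Otherwise, every assignment satisfies at most a $\gamma$ fraction of the edges.*

Apply this with $\gamma=\varepsilon/(12q^2)$, and set

$$K=\lceil12/\varepsilon\rceil,\qquad T=Kq^R,\qquad\eta=\frac{\varepsilon}{12T},\qquad\Omega=E\times[K]\times\mathbb Z_q^R .$$

For $e=(p,p')$, let $p(e,1)=p$ and $p(e,j)=p'$ for $j\ge2$. Let $\mathcal V\subseteq W^\Omega$ consist of the functions

$$g(e,j,x)=\sum_{i\in[R]}S^{x_i}a_{p(e,j)}(i),$$

where each vertex $p$ has vectors $a_p(1),\dots,a_p(R)\in W$, subject to

$$a_{p'}(i')=\sum_{i:\,\pi_e(i)=i'}a_p(i)\qquad\text{for all }e=(p,p')\text{ and }i'\in[R].\tag{5}$$

This is a rational linear subspace. The orthogonal projection $P$ onto it can be computed in polynomial time by Gaussian elimination.

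*Satisfiable case.* Let $\sigma$ satisfy every edge, and put $\zeta(e,j,x)=x_{\sigma(p(e,j))}$. For any $c\in W$, the vectors $a_p(i)=c\,\mathrm I(i=\sigma(p))$ satisfy (5). Hence $g_c(\omega)=S^{\zeta(\omega)}c$ belongs to $\mathcal V$, and $\|g_c\|=|c|$. For $|c|=1$,

$$\|Pf\|\ge\langle f,g_c\rangle=\big\langle\mathbf E_\omega S^{-\zeta(\omega)}f(\omega),\,c\big\rangle .$$

Maximizing over $c$ proves the first assertion.

*Unsatisfiable case.* Let $|f(\omega)|\le1$ everywhere, and put $g=Pf$. We use the following claim.

**Claim 1.** *If $\|f-g\|^2<\eta$, then $\|g\|^2\le\varepsilon$.*

If $\|f-g\|^2\ge\eta$, then $\|g\|^2\le\|f\|^2-\eta\le(1-\eta)\|f\|^2$. Otherwise the claim and $\|g\|\le\|f\|$ give $\|g\|^2\le(1-\eta)\|f\|^2+\eta\varepsilon$. In both cases the second assertion follows.

To prove the claim, write $\|\cdot\|_e$ for the averaged norm on the $T$ points belonging to the edge $e$. Call $e$ *good* if $|g|\le2$ at all of these points, and *bad* otherwise.

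A bad edge has a point where $|f-g|>1$, so $\|f-g\|_e^2\ge1/T$. Hence

$$\|g\|_e^2\le2+2\|f-g\|_e^2\le4T\|f-g\|_e^2 .$$

Bad edges therefore contribute at most $4T\eta$ to $\|g\|^2=\mathbf E_e\|g\|_e^2$.

Now let $e=(p,p')$ be good. For uniform $x$, the vectors $S^{x_i}a_{p'}(i)$ are independent and have mean zero. Treating $j=1$ separately gives

$$\|g\|_e^2\le\frac4K+\sum_{i'}|a_{p'}(i')|^2 .\tag{6}$$

Every $a\in W$ has a coordinate of value at least $|a|/q$. Indeed, let $m$ be its largest coordinate. The vector $m\mathbf 1-a$ is nonnegative with sum $qm$, and $a\perp\mathbf 1$, so $|a|\le|m\mathbf 1-a|\le qm$.

Choose each $x_i$ to shift the largest coordinate of $a_p(i)$ to coordinate $0$. Since $|g(e,1,x)|\le2$, we obtain $\sum_i|a_p(i)|\le2q$. The same argument with $j=2$ applies to $p'$.

We can thus label the vertices independently at random so that each endpoint $r$ of a good edge receives label $i$ with probability at least $|a_r(i)|/(2q)$. By (5) and the triangle inequality, a good edge is satisfied with probability at least

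$$\frac1{4q^2}\sum_{i'}|a_{p'}(i')|\sum_{i:\,\pi_e(i)=i'}|a_p(i)|\ \ge\ \frac1{4q^2}\sum_{i'}|a_{p'}(i')|^2 .$$

No assignment satisfies more than a $\gamma$ fraction of the edges, so

$$\mathbf E_e\Big[\mathrm I(e\text{ is good})\sum_{i'}|a_{p'}(i')|^2\Big]\le4q^2\gamma .$$

Together with (6), this gives $\|g\|^2\le4T\eta+4/K+4q^2\gamma\le\varepsilon$. ∎

### 1.3 Proof of Theorem 7

Apply Lemma 8 with $\varepsilon/4$ in place of $\varepsilon$, obtaining $\eta$, $\Omega$ and $P$. Put $\lambda_j=(1-\eta)^j$. Choose a constant $L\ge1$ with $\lambda_L\le\varepsilon/4$, and set $\delta=\varepsilon/(16L)$.

Index the positions by $\Omega^L$. Then $n=|\Omega|^L$ is polynomial in the size of the formula. Repeating all edges of the Label Cover instance makes $n$ as large as the hypotheses require.

For a prefix $b\in\Omega^j$ and a labelling $y$, let $m_b(y)$ be the average of $\xi(y_i)$ over the positions $i$ that begin with $b$. Then $|m_b(y)|\le1$. For $j<L$, define $g_b(y)\in W^\Omega$ by $g_b(y)(\omega)=m_{b\omega}(y)$. For $z\in\mathbb Z_q^n$, set

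$$Q_j^z(y)=\lambda_j\,\mathbf E_{b\in\Omega^j}\,|m_b(y-z)|^2\qquad(0\le j\le L),$$

$$P_j^z(y)=\lambda_j\,\mathbf E_{b\in\Omega^j}\,\|Pg_b(y-z)\|^2\qquad(0\le j<L).$$

The map $f_y\mapsto f_{y-z}$ applies $S^{-z_i}$ at position $i$, so it is a linear isometry. Averaging and projection are contractions. Hence these functions are forms, and their matrices are computable in polynomial time. Moreover, $Q_0^z=B_z$ and $Q_L^z\le\varepsilon/4$.

Let $c_j=(\lambda_j-\lambda_{j+1})\varepsilon/4$, so that $\sum_{j<L}c_j\le\varepsilon/4$. Define

$$\Delta_j(z)=u(P_j^z)-u(Q_{j+1}^z)-c_j .$$

The algorithm draws $2Ln$ independent uniform vectors $z$. For each of them and each $j<L$, it uses the oracle to estimate $\Delta_j(z)$ within $\pm2\delta$. It accepts if some estimate is at least $4\delta$.

*Unsatisfiable case.* We have $\mathbf E_{b\in\Omega^j}\|g_b\|^2=\mathbf E_{b\in\Omega^{j+1}}|m_b|^2$. Applying Lemma 8 to each $g_b(y-z)$ gives

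$$P_j^z(y)\le Q_{j+1}^z(y)+c_j\qquad\text{for all }y.$$

By (3), $\Delta_j(z)\le\delta$ for all $j$ and $z$. Every estimate is at most $3\delta$, and the algorithm rejects.

*Satisfiable case.* Take $\zeta$ from Lemma 8. For $0\le j<L$, define $\zeta_j\in\mathbb Z_q^n$ by $\zeta_j(\omega_1,\dots,\omega_L)=\zeta(\omega_{j+1})$. For $b\in\Omega^j$,

$$m_b(y-z-\zeta_j)=\mathbf E_\omega\,S^{-\zeta(\omega)}m_{b\omega}(y-z).$$

Lemma 8 therefore gives $Q_j^{z+\zeta_j}(y)\le P_j^z(y)$ for all $y$ and $z$.

Given $z$, put $z^{(0)}=z$ and $z^{(j+1)}=z^{(j)}-\zeta_j$. By (3),

$$u\big(Q_j^{z^{(j)}}\big)\le u\big(P_j^{z^{(j+1)}}\big)+\delta=u\big(Q_{j+1}^{z^{(j+1)}}\big)+c_j+\Delta_j\big(z^{(j+1)}\big)+\delta .$$

Also by (3), $u\big(Q_L^{z^{(L)}}\big)\le u(0)+\varepsilon/4+\delta$. Summing over $j$ yields

$$u(B_z)-u(0)\le\frac\varepsilon2+(L+1)\delta+\sum_{j<L}\Delta_j\big(z^{(j+1)}\big).$$

We have $(L+1)\delta\le\varepsilon/8$. On the event in (4), the last sum is therefore at least $3\varepsilon/8=6L\delta$, so one of its terms is at least $6\delta$.

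When $z$ is uniform, so is each $z^{(j+1)}$. By (4) and a union bound, some $j$ satisfies

$$\Pr_z[\Delta_j(z)\ge6\delta]\ge\frac1{Ln}.$$

The algorithm draws such a $z$ with probability at least $1-e^{-2}$. The corresponding estimate is at least $4\delta$, and the algorithm accepts. ∎

### 1.4 Proof of Theorem 5

Put $\alpha=4\varepsilon/(k^2q)$ and $\varepsilon'=\alpha\varepsilon/4$. Let $\delta<\varepsilon'$ be given by Theorem 7 for $\varepsilon'$. We construct from $h$ a function $u$ satisfying (3) and (4).

*Representing forms.* A form is a sum of $n^2$ terms $\frac1n\xi(y_i)^{\mathsf T}J_{ij}\xi(y_j)$, where the blocks $J_{ij}$ have bounded entries. In the full model, each term is a combination, with bounded coefficients, of the features on any tuple containing $i$ and $j$.

In the binary case, $\xi(t)=(-1)^t\xi(0)$, so each term is a bounded multiple of $(-1)^{y_i+y_j}$. This is constant if $i=j$. Otherwise, choose $r\ne s$ with $\hat\psi(\{r,s\})\ne0$, and a tuple $I$ with $i$ and $j$ in places $r$ and $s$. Then

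$$\sum_{a}(-1)^{a_r+a_s}\psi(y_I-a)=2^k\hat\psi(\{r,s\})\,(-1)^{y_i+y_j}.$$

In either case, $\sum_a\psi(y_I-a)$ does not depend on $y$. Adding the same amount to every weight thus changes the score only by a constant. So in polynomial time we can write $F=s_w-c_F$, with $w\ge0$ and $\|w\|_1\le n^{O(1)}$.

Round each weight down to a multiple of $1/\lceil3d/\delta\rceil$, and call the result $w_F$. Then

$$|s_{w_F}(y)-c_F-F(y)|\le\delta/3\qquad\text{for all }y.\tag{7}$$

Define $u(F)=v(w_F)-c_F$. For the zero form we take zero weights and $c_F=0$, so $u(0)=0$.

*Planted instances.* Let $w^z$ spread total weight $\alpha$ equally over the features $\psi(y_I-z_I)$, one for each tuple $I$. The labelling $z$ has score $\alpha$, so

$$v(w^z)\ge\alpha(\mu+\varepsilon).\tag{8}$$

Let $\nu$ be the empirical distribution of the differences $y_i-z_i$. Then $B_z(y)=|\nu-\frac1q\mathbf 1|^2$, so $\nu$ is within total variation distance $\frac12\sqrt{qB_z(y)}$ of uniform. Sampling the $k$ positions with replacement changes any probability by at most $k^2/n$. Hence, by the AM-GM inequality,

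$$\frac{s_{w^z}(y)}\alpha\le\mu+\frac k2\sqrt{qB_z(y)}+\frac{k^2}n\le\mu+\frac\varepsilon4+\frac{B_z(y)}\alpha+\frac{k^2}n .$$

For large $n$ it follows that

$$s_{w^z}(y)\le B_z(y)+\alpha(\mu+\varepsilon/2)\qquad\text{for all }y.\tag{9}$$

*Part (a).* Each of the vectors $w_F$ and $w^z$ has polynomially bounded norm, and its score takes polynomially many values. So there is a constant $C_0$ such that, when $\kappa\le n^{-C_0}$ and $n$ is large, the error term in (2) is at most $\delta/3$ for every pair of these vectors.

Lemma 4 and (7) now give (3). Applying Lemma 4 to $w^z$ and $w_{B_z}$, with (7) and (9), gives

$$v(w^z)\le u(B_z)+\alpha(\mu+\varepsilon/2)+\delta .$$

By (8), $u(B_z)\ge\alpha\varepsilon/2-\delta\ge\varepsilon'$ for every $z$. This is (4) for $\varepsilon'$. Since $u$ is computable in polynomial time, Theorem 7 puts 3-SAT in BPP.

*Part (b).* For a formula on $\ell$ variables, the algorithm of Theorem 7 uses $n\le\ell^{C_1}$ positions, where $C_1\ge1$ is a constant. Let $N=2^{\lceil n^{1/(2C_1)}\rceil}$, which exceeds $n$ for large $n$. Run $h$ on $N$ positions, giving weight zero to every feature that involves a position beyond the first $n$.

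This is a $(\mu+\varepsilon)$-approximation on $n$ positions, with finite $\tau$. For $C=2C_0C_1$, its jump parameter is at most $(\log_2N)^{-C}\le n^{-C_0}$. The argument for part (a) applies, and each of the polynomially many oracle calls takes time $N^{O(1)}=2^{O(\sqrt\ell)}$. Since $C\ge C_0$, this choice of $C$ serves both parts. ∎

### 1.5 Proof of Theorem 9

For $t\ge1$, convexity and $G\le A$ give

$$G(w)-G(w')\le\frac{G(w'+t(w-w'))-G(w')}t\le\frac{A(w'+t(w-w'))-G(w')}t .$$

Letting $t\to\infty$ yields

$$G(w)-G(w')\le\max_y\big(s_w(y)-s_{w'}(y)\big).\tag{10}$$

Signed weights are now allowed, so every form is exactly $s_{w_F}$ for an efficiently computable $w_F$, with $w_F=0$ for the zero form. Put $\Lambda=\beta n/(2\varepsilon)$ and $u(F)=G(\Lambda w_F)/\Lambda$. Then (10) implies (3).

With $\nu$ as in Section 1.4, the fraction of positions where $y$ agrees with $z$ is

$$\nu(0)\le\frac1q+\sqrt{B_z(y)}\le\frac1q+\frac\varepsilon2+\frac{B_z(y)}{2\varepsilon}.$$

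By (10),

$$G(\beta\hat w_z)\le\Lambda u(B_z)+\beta n(1/q+\varepsilon/2).$$

Every $z$ satisfying the hypothesis therefore has $u(B_z)-u(0)\ge\beta n\varepsilon/(2\Lambda)=\varepsilon^2$. This is (4) for $\varepsilon^2$.

We can evaluate $u$ within $1/\Lambda=o(1)$. Taking medians of repeated evaluations makes all oracle answers accurate with high probability. Theorem 7 then puts 3-SAT in BPP. ∎

### 1.6 Proof of Theorem 10

At $w=0$ return any labelling. Otherwise rescale so that $\|w\|_1=1$.

*The target.* Let $\Gamma=\lceil2dn/\mu\rceil$. For $\theta\in[0,1]$, put $r_\theta=\lfloor\Gamma w+\theta\mathbf 1\rfloor/\Gamma$ and $y_\theta=h(r_\theta)$. We have $\|r_\theta-w\|_1\le d/\Gamma$ and $\max_ys_w(y)\ge\mu$, so

$$s_w(y_\theta)\ge\rho\max_ys_w(y)-2d/\Gamma\ge(\rho-1/n)\max_ys_w(y).\tag{11}$$

Let $\deg_i$ be the total weight of the features involving position $i$, so that $\sum_i\deg_i=k$. With $y$ uniform, define

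$$H_\theta=\{i:\deg_i>(1+\theta)\kappa/2\},\qquad m_\theta=\max_a\ \mathbf E\big[s_w(y)\mid y_{H_\theta}=a\big],$$

$$t(w)=\max\Big\{\int_0^1s_w(y_\theta)\,d\theta,\ \int_0^1m_\theta\,d\theta\Big\}.$$

Both integrands are step functions with polynomially many rational breakpoints, and $|H_\theta|\le2k/\kappa$. Hence $t(w)$ can be computed exactly within the stated time.

Consider two normalized vectors at $\ell_1$ distance $\Delta$. Their vectors $r_\theta$ differ on a set of $\theta$ of measure at most $\Gamma\Delta$. Their sets $H_\theta$ differ on a set of measure at most $2k\Delta/\kappa$. Elsewhere the corresponding integrands differ by at most $\Delta$, and they always lie in $[0,1]$. Thus $t$ is Lipschitz on the simplex with constant $\Lambda=1+\Gamma+2k/\kappa$. Its homogeneous extension $\bar t(w)=\|w\|_1\,t(w/\|w\|_1)$ is $(1+2\Lambda)$-Lipschitz.

*Reaching the target.* For each distinct set $H_\theta$, the method of conditional expectations finds a labelling of score at least $m_\theta$. Let $y^+$ be the best among these labellings and the $y_\theta$. Then $s_w(y^+)\ge t(w)$.

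Since $H_1\subseteq H_\theta$, we have $m_1\le m_\theta$ for every $\theta$, and hence $m_1\le t(w)$. The method of conditional expectations, now minimizing, finds a labelling $y^-$ that agrees with $y^+$ on $H_1$ and has $s_w(y^-)\le m_1\le t(w)$.

Change $y^+$ into $y^-$ one position at a time. Only positions outside $H_1$ change, so each step changes the score by at most $\kappa$. Return the last labelling whose score is at least $t(w)$. Its score lies in $[t(w),t(w)+\kappa]$, and (11) gives the approximation rate.

Undoing the scaling, the attained score satisfies $0\le v(w)-\bar t(w)\le\kappa\|w\|_1$ for all $w$. Therefore

$$|v(w)-v(w')|\le(1+2\Lambda)\|w-w'\|_1+\kappa\max(\|w\|_1,\|w'\|_1)\le(2+2\Lambda)\|w-w'\|_1+\kappa\|w\|_1 .$$

This is $(\tau,\kappa)$-stability with $\tau=2+2\Lambda=n^{O(1)}/\kappa$. ∎
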